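\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[numberwithin=section]{lemma}

\newcommand{\C}{\mathrm{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\QE}{\mathrm{Q}_{\mathrm{E}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{Unambiguous DNFs with Nearly Full Certificates\\ and a Quadratic Exact Quantum Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $\varepsilon>0$, we give a probabilistic construction of an unambiguous DNF on $N$ variables that has width $O(\sqrt N)$, has $0$-certificate complexity at least $(1-\varepsilon)N$, and is computed \emph{exactly} by a quantum algorithm with $O(\sqrt N)$ queries. Thus certificate complexity can be quadratic in exact quantum query complexity with no logarithmic loss. This improves a separation of Ambainis, Iraids and Kokainis (2026) by two logarithmic factors, and strengthens the quadratic separations of Pabbaraju (2026) for unambiguous width and degree.

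More generally, for all $1\le t\le N/2$, we attain $0$-certificate complexity at least $N-t$ with width and exact query complexity $O(N\log(N/t)/\sqrt t)$. We prove that every unambiguous DNF with this certificate complexity has width $\Omega(N/\sqrt t)$, which determines the best width up to the factor $\log(N/t)$. As an application, we obtain total functions on $L$-bit inputs with co-nondeterministic communication complexity $\Omega(L)$ and exact quantum communication complexity $O(\sqrt{L\log L})$.
\end{abstract}

\section{Introduction}

We study two questions about how far the unambiguous DNFs of Pabbaraju \cite{Pab26} can be improved. All functions in this paper are total, and $\log$ is to base $2$.

\paragraph{Certificates and unambiguous DNFs.}
Let $f:\{0,1\}^N\to\{0,1\}$ and $f(x)=b$. A \emph{$b$-certificate} for $x$ is a set of coordinates such that $f$ equals $b$ on all inputs that agree with $x$ there. We write $\C_b(f,x)$ for the least size of such a set, $\C_b(f)$ for its maximum over $x\in f^{-1}(b)$, and $\C(f)=\max\{\C_0(f),\C_1(f)\}$. A DNF is \emph{unambiguous} if no input satisfies two of its terms. Its \emph{width} is the largest number of literals in a term, and $\UC_1(f)$ is the least width of an unambiguous DNF for $f$.

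Every $f$ satisfies $\C_0(f)\le\UC_1(f)^2$ \cite{Goo15}. Balodis, Ben-David, G\"o\"os, Jain and Kothari \cite{BBGJK23} matched this bound up to logarithmic factors. Pabbaraju \cite{Pab26} then matched it up to a constant, by proving $\C_0(f)\ge N/2$ for an unambiguous DNF of width $O(\sqrt N)$. Summing the terms of an unambiguous DNF shows that the real polynomial degree satisfies $\deg(f)\le\UC_1(f)$. So the same function has $\C(f)=\Omega(\deg(f)^2)$.

\paragraph{Exact quantum algorithms.}
Let $\D(f)$ be the deterministic query complexity of $f$. Let $\QE(f)$ be the least worst-case number of queries of a quantum algorithm that outputs $f(x)$ with probability $1$ on every input. We have $\C(f)\le\D(f)$ and $\deg(f)\le2\QE(f)$ \cite{BBCMW01}. A separation of $\C$ from $\QE$ therefore implies both a separation of $\C$ from degree and an exact quantum speedup.

\paragraph{Question I.} Is there a family of functions with $\C(f)=\Omega(\QE(f)^2)$ and $\C(f)\to\infty$?

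\paragraph{Question II.} How narrow can an unambiguous DNF be if some $0$-input requires all but $t$ of the $N$ variables in every certificate?

\subsection{A Log-free Answer to Question I}

The first superlinear exact speedup for a total function is due to Ambainis \cite{Amb16}, whose function has $\C(f)=\Omega(\QE(f)^{1.15})$. Ambainis et al.\ \cite{ABBLSS17} obtained a quadratic gap between $\D$ and $\QE$, up to logarithmic factors. Recently, Ye \cite{Ye26} and Chiruvella et al.\ \cite{CKMPS26} obtained the exponent $2-o(1)$ against bounded-error randomized algorithms.

For certificate complexity, the best result we know of is by Ambainis, Iraids and Kokainis \cite{AIK26}. Building on \cite{Pab26} and on work of Ben-David and Kothari \cite{BK26}, they give a function on $\Theta(n^3\log n)$ variables with $\C(f)=\Theta(n^2)$ and $\QE(f)=\Theta(n\log n)$. That is,
\begin{equation}\label{eq:previous}
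\C(f)=\Theta\!\left(\frac{\QE(f)^2}{\log^2\QE(f)}\right).
\end{equation}
They also obtain a log-free quadratic separation of $\C$ from randomized query complexity with one-sided error. Since their exact quantum bound is tight for their function, removing the logarithms from \eqref{eq:previous} requires a different function. We provide one, on the smallest possible number of variables up to a constant factor.

\begin{restatable}[Exact Quantum Separation]{theorem}{Base}\label{thm:base}
For every power of two $n\ge2$, there is a function $f$ on $\Theta(n^2)$ variables, with $f(\mathbf 0)=0$, such that
\[
\C_0(f,\mathbf 0)>n^2,\qquad \UC_1(f)=O(n),\qquad \QE(f)=O(n).
\]
In particular, $\D(f)\ge\C(f)=\Omega(\QE(f)^2)$.
\end{restatable}

To our knowledge, even $\D(f)=\Omega(\QE(f)^2)$ was previously known only with a logarithmic loss.

The theorem is optimal among functions with short $1$-certificates. Indeed, a standard argument (see de Wolf \cite{dW03}; we recall it in Appendix~\ref{app:upper}) gives
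\begin{equation}\label{eq:upper}
\C_0(f)\le\D(f)\le\C_1(f)\deg(f)\le 2\,\C_1(f)\,\QE(f).
\end{equation}
Hence $\UC_1(f)$ and $\QE(f)$ are both $\Theta(n)$ in Theorem~\ref{thm:base}, and no family with $\C_1(f)=O(\QE(f))$ has a larger separation, up to constants. We do not settle whether the exponent $2$ is optimal for arbitrary functions. There the best upper bound remains $\D(f)=O(\QE(f)^3)$ \cite{Mid04}.

\subsection{Nearly Full Certificates}

We next raise the certificate complexity from a constant fraction of the variables to almost all of them.

\begin{restatable}[Nearly Full Certificates]{theorem}{Full}\label{thm:full}
For all integers $1\le t\le N/2$, there is a function $f:\{0,1\}^N\to\{0,1\}$ such that
\[
\C_0(f)\ge N-t,\qquad
\max\{\UC_1(f),\QE(f)\}=O\!\left(\frac{N}{\sqrt t}\,\log\frac Nt\right).
\]
The implied constant is absolute.
\end{restatable}

For fixed $0<\varepsilon\le1/2$ and $t=\lfloor\varepsilon N\rfloor$, this gives $\C_0(f)\ge(1-\varepsilon)N$ with width and exact query complexity $O(\sqrt N)$.

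The inequality $\C_0(f)\le\UC_1(f)^2$ only forces width $\Omega(\sqrt N)$, however small $t$ is. Our next theorem sharpens it and shows that the width must grow as $t$ decreases.

\begin{restatable}[Width Lower Bound]{theorem}{Lower}\label{thm:lower}
Let $1\le t\le N/2$ be integers. If $f:\{0,1\}^N\to\{0,1\}$ satisfies $\C_0(f)\ge N-t$, then
\[
\UC_1(f)\ge\frac{N}{60\sqrt t}.
\]
\end{restatable}

Together, the two theorems answer Question II up to a factor $O(\log(N/t))$, which we leave open. The lower bound concerns width only. It fails for $\QE$, since the function of \cite{Amb16} has $\C_0(f)=N$ and $\QE(f)=O(N^{0.87})$.

\subsection{Application: Communication Complexity}

For a two-party function $h$, let $\Cov_0(h)$ be the least number of rectangles whose union is $h^{-1}(0)$. Its logarithm is the co-nondeterministic communication complexity of $h$, and it is a lower bound on deterministic communication. Let $\QE^{\mathrm{cc}}(h)$ be the least number of qubits exchanged by an exact quantum protocol without prior entanglement. Known simulation theorems turn Theorem~\ref{thm:base} into the following statement (proof in Appendix~\ref{app:cc}).

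\begin{restatable}[Exact Quantum Communication]{corollary}{Comm}\label{cor:cc}
For infinitely many $L$, there is a function $h:\{0,1\}^L\times\{0,1\}^L\to\{0,1\}$ with
\[
\log\Cov_0(h)=\Omega(L),\qquad \QE^{\mathrm{cc}}(h)=O\big(\sqrt{L\log L}\big).
\]
\end{restatable}

Writing $q=\QE^{\mathrm{cc}}(h)$, the separation is $\log\Cov_0(h)=\Omega(q^2/\log q)$. The same simulations applied to \eqref{eq:previous} give $\Omega(q^2/\log^3q)$.

\section{Overview of Techniques}

Theorems~\ref{thm:base}, \ref{thm:full} and \ref{thm:lower} are proved in Sections~\ref{sec:base}, \ref{sec:full} and \ref{sec:lower}. Here we describe the ideas and their sources.

\paragraph{The DNF.}
We keep the outer structure of \cite{Pab26}. There are $n$ buckets of variables, and every pair of buckets runs a race in which the first to show a $1$ wins. A term fixes one bucket completely, and fixes enough zeros in the others to make that bucket win all its races. As in \cite{AIK26,BK26}, our algorithm eliminates buckets by pairwise comparisons and then checks the survivor.

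The difficulty is that one race can have length $\Theta(n)$, while we can only afford $O(1)$ queries per comparison on average, with no error. Storing the finishing positions in the input, as in \cite{BK26}, costs $\log n$ bits for each position. We make two changes instead.

First, we cut each race into \emph{tests} whose sizes double, and a bucket finishes at the first test on which exactly half of its bits are $1$. The loser must be zero up to that point. One Deutsch--Jozsa query distinguishes these two situations with certainty. This brings the cost of a comparison down to $O(\log n)$.

Second, we build a fixed knockout bracket into the function. A bucket has only $2^{r-1}$ possible opponents in round $r$. Its races against them can therefore start with a test of size $n/4^r$, and this adds only $O(n)$ to the width over all rounds. Such a race has $O(r)$ tests. Round $r$ has $n/2^r$ comparisons, so the total cost is $O(\sum_r rn/2^r)=O(n)$.

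To use only $O(n)$ variables per bucket, the tests must overlap heavily. We choose them at random. We then show that, whichever $n$ variables of a bucket are forced to zero, one can exactly balance one test in every race, using tests of total size $O(n)$.

\paragraph{Nearly full certificates.}
Theorem~\ref{thm:full} follows from a general transformation of functions whose certificate complexity is linear in their number of variables. We replace each variable by the majority of three sparse random parities of $N$ new variables. Any $t$ new variables then generate a subspace of parity values with small codimension. The majority gadget absorbs the linear constraints that remain. This use of majority comes from the stifling technique of Chattopadhyay, Mande, Sanyal and Sherif \cite{CMSS23}, and Lemma~\ref{lem:maj} is a form of the closure argument of Efremenko, Garl\'ik and Itsykson \cite{EGI24}.

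\paragraph{The lower bound.}
We keep each variable free with probability $p$ and fix the others according to the hard $0$-input. For a general DNF of width $w$, some surviving term may keep all of its literals. For an unambiguous DNF, Tuza's set-pair inequality \cite{Tuz87} implies that, with good probability, \emph{every} surviving term has width $O(pw+1)$. We then apply the quadratic upper bound to the restricted function, with $p=\Theta(t/N)$.

\section{The Exact Quantum Separation}\label{sec:base}

\Base*

\subsection{Tracks and Tests}

Let $K=2^{21}$ and $M=Kn$; we have not optimized constants. We call the elements of $[M]=\{1,\dots,M\}$ \emph{cells}. A \emph{test of size $b$} is a sequence $T=(T(1),\dots,T(b))$ of cells, with repetitions allowed. It is \emph{balanced} on $y\in\{0,1\}^M$ if $y(T(s))=1$ for exactly $b/2$ indices $s$.

We use $n-1$ \emph{tracks}, indexed by $d\in[n-1]$. Track $d$ has \emph{level} $r$ if $2^{r-1}\le d<2^r$, and in that case we put
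\[
b_d=\max\{4,\;n/4^r\}.
\]
The track carries one test $T_{d,b}$ of size $b$ for each power of two $b$ with $b_d\le b\le8n$. Thus a track of level $r$ has at most $2r+4$ tests. Moreover,
\begin{equation}\label{eq:start}
\sum_{d=1}^{n-1}b_d\le4n+\sum_{r\ge1}2^{r-1}\frac{n}{4^r}\le5n.
\end{equation}

For $y\in\{0,1\}^M$, let $\ell_d(y)$ be the least $b$ such that $T_{d,b}$ is balanced on $y$, or $\infty$ if there is none. Call $y$ \emph{admissible} if
\[
\sum_{d=1}^{n-1}\ell_d(y)\le13n.
\]
The all-zero string is not admissible.

\begin{lemma}[Choosing the Tests]\label{lem:tests}
The tests can be chosen so that, for every $H\subseteq[M]$ with $|H|\le n$, some admissible string is zero on $H$.
\end{lemma}

\begin{proof}
Choose all entries of all tests independently and uniformly from $[M]$. It suffices to consider sets $H$ of size exactly $n$. Fix one.

\paragraph{A greedy procedure.}
Process the tracks in order. On each track, examine the tests in increasing order of size, revealing their entries one at a time. Call an entry \emph{stale} if its cell lies in $H$, occurs in a previously accepted test, or occurs earlier in the current test. Accept a test of size $b$ if it has at most $b/4$ stale entries, and then move to the next track. Otherwise, reject it. Abort as soon as the rejected tests have total size at least $8n$.

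The last test of a track has size $8n$. So a run that does not abort accepts one test on every track.

When a test of size $b$ on track $d$ is examined, the tests already rejected on that track have total size $b_d+2b_d+\dots+b/2=b-b_d$. By \eqref{eq:start}, at every moment the accepted tests and the current test therefore have total size at most
\begin{equation}\label{eq:budget}
5n+8n=13n.
\end{equation}

\paragraph{The procedure rarely aborts.}
Conditioned on everything revealed so far, an entry is stale with probability at most $\theta:=14n/M=14/K$, by \eqref{eq:budget}. Hence a test of size $b$ is rejected with conditional probability at most
\[
\binom{b}{b/4}\theta^{b/4}\le(2\theta^{1/4})^b.
\]

Record a run by its string of accept and reject decisions. This string determines which tests were examined and which were rejected. An aborting run has at most $n-1$ acceptances. It has at most $2n$ rejections, because every test has size at least $4$. So there are fewer than $2^{3n}$ strings that describe aborting runs. Since $2\theta^{1/4}<1$, each occurs with probability at most $(2\theta^{1/4})^{8n}$. The procedure thus aborts with probability at most $2^{11n}\theta^{2n}$.

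There are at most $(eK)^n$ choices of $H$, and
\[
(eK)^n\,2^{11n}\theta^{2n}=\left(\frac{196\,e}{1024}\right)^n<1.
\]
We can therefore fix the tests so that the procedure aborts for no $H$.

\paragraph{Balancing the accepted tests.}
Given $H$, we assign values to cells by going through the accepted tests in order. Consider an accepted test of size $b$. Call an entry \emph{private} if it is not stale and its cell does not occur again in this test. At most $b/4$ entries are stale. Each non-stale entry whose cell occurs again accounts for a different stale entry. So at least $b/2$ entries are private. Their cells lie outside $H$ and outside all earlier accepted tests, and are still unassigned.

Select exactly $b/2$ private entries. Assign $0$ to every unassigned cell among the other $b/2$ entries. Those entries now hold some number $a\le b/2$ of ones, counted with multiplicity. Assign $1$ to exactly $b/2-a$ of the selected cells, and $0$ to the remaining selected cells. The test is now balanced, and its cells never change again.

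At the end, assign $0$ to all unassigned cells. The resulting string $y$ is zero on $H$, since only private cells receive a $1$. Every accepted test is balanced on $y$, so $y$ is admissible by \eqref{eq:budget}.
\end{proof}

\subsection{The DNF and Its Certificates}

Fix tests as in Lemma~\ref{lem:tests}. The input consists of $n$ buckets $x_0,\dots,x_{n-1}\in\{0,1\}^M$, so there are $Kn^2$ variables. Buckets $i\ne j$ race on track $i\oplus j\in[n-1]$, where $\oplus$ is bitwise XOR.

For each bucket $i$ and each admissible $y$, the \emph{term} $(i,y)$ requires that
\begin{enumerate}
\item[(a)] $x_i=y$, and
\item[(b)] for every $j\ne i$, the string $x_j$ is zero on all cells of the tests $T_{i\oplus j,\,b}$ with $b\le\ell_{i\oplus j}(y)$.
\end{enumerate}
Let $f$ be the OR of these terms.

\paragraph{Width.}
As $j$ ranges over the buckets other than $i$, the index $i\oplus j$ visits each track once. The sizes on a track double, so (b) has at most $\sum_d2\ell_d(y)\le26n$ literals. The width is at most $M+26n=O(n)$.

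\paragraph{Unambiguity.}
Distinct terms with the same bucket disagree in (a). Now consider terms $(i,y)$ and $(j,y')$ with $i\ne j$, and put $d=i\oplus j$. By symmetry, assume $\ell_d(y)\le\ell_d(y')$. The first term makes $T_{d,\ell_d(y)}$ balanced on $x_i$. The second makes $x_i$ zero on that test. So no input satisfies both, and $\UC_1(f)=O(n)$.

\paragraph{Certificate complexity.}
We have $f(\mathbf 0)=0$, because the zero string is not admissible. Suppose a set of variables contains at most $n$ cells of some bucket $i$. Lemma~\ref{lem:tests} gives an admissible $y$ that is zero on these cells. The input with $x_i=y$ and all other buckets zero satisfies the term $(i,y)$, and it agrees with $\mathbf 0$ on the set. So a certificate for $\mathbf 0$ contains more than $n$ cells of every bucket, and $\C_0(f,\mathbf 0)>n^2$.

\subsection{The Exact Algorithm}

\paragraph{Running a test.}
The only quantum step is the one-query form \cite{CEMM98} of the Deutsch--Jozsa algorithm \cite{DJ92}. To run a test $T$ of size $b$ on bucket $i$, use one query to prepare the state
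\[
\frac1{\sqrt b}\sum_{s=1}^b(-1)^{x_i(T(s))}\,|s\rangle.
\]
Measure it with the projector onto the uniform superposition and the complementary projector. We say that the test \emph{fires} if the second outcome occurs. This has probability
\[
1-\Big(\frac1b\sum_{s=1}^b(-1)^{x_i(T(s))}\Big)^2.
\]
So the test never fires if $x_i$ is zero on $T$, and it always fires if $T$ is balanced on $x_i$. We make no assumption about the outcome in other cases.

\paragraph{A match.}
To compare buckets $i$ and $j$, go through the tests of track $i\oplus j$ in increasing order of size. Run each test on one bucket and then on the other. The first bucket on which a test fires wins the match. If no test fires, the smaller index wins.

\begin{lemma}[The Satisfied Term Wins]\label{lem:match}
If the input satisfies the term $(i,y)$, then bucket $i$ wins a match against any other bucket with probability $1$.
\end{lemma}

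\begin{proof}
Let $j\ne i$ and $d=i\oplus j$. By (b), no test of size at most $\ell_d(y)$ on track $d$ can fire on bucket $j$. By (a), the test of size $\ell_d(y)$ fires on bucket $i$ with certainty, if the match gets that far.
\end{proof}

\paragraph{The bracket.}
The algorithm plays rounds $r=1,\dots,\log n$. After round $r$, one bucket survives in each interval $\{a2^r,\dots,(a+1)2^r-1\}$. It is the winner of the match between the survivors $i,j$ of the two halves of that interval. These satisfy $2^{r-1}\le i\oplus j<2^r$, so their track has level $r$. For every input and every sequence of measurement outcomes, the number of queries in all matches is therefore at most
\[
\sum_{r\ge1}\frac n{2^r}\cdot2(2r+4)=16n.
\]

\paragraph{Checking the survivor.}
Let $i$ be the last survivor. Read $x_i$, and reject if it is not admissible. Otherwise, read the at most $26n$ variables in condition (b) of the term $(i,x_i)$, and accept if and only if they are all zero.

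The algorithm accepts only after it has read a satisfied term, so it never accepts a $0$-input. On a $1$-input, Lemma~\ref{lem:match} shows that the bucket of the satisfied term is the last survivor with probability $1$, and then the check succeeds. Intermediate measurements can be deferred without extra queries. Hence $\QE(f)\le M+42n=O(n)$, which proves Theorem~\ref{thm:base}. \qed

\section{Nearly Full Certificates}\label{sec:full}

\Full*

We use two lemmas. Divide the coordinates of $\F_2^{3m}$ into $m$ consecutive triples. For $v\in\F_2^{3m}$, let $\Maj(v)\in\{0,1\}^m$ list the majority values of the triples.

\begin{lemma}[Majority on a Subspace]\label{lem:maj}
Let $V\subseteq\F_2^{3m}$ be a linear subspace of codimension $c$. There is a set $H\subseteq[m]$ with $|H|\le c$ such that every $z\in\{0,1\}^m$ that is zero on $H$ equals $\Maj(v)$ for some $v\in V$.
\end{lemma}

\begin{proof}
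Write $V=\ker B$, where $B$ has $c$ rows. Let $E_u$ be the three columns of $B$ that belong to triple $u$. Let $J$ be a largest linearly independent collection of columns containing at most one from each $E_u$. Rado's theorem on independent transversals, in its defect form \cite{Rad42,Per69}, states that
\[
|J|=\min_{H\subseteq[m]}\Big(|H|+\dim\operatorname{span}\bigcup_{u\notin H}E_u\Big).
\]
Take a minimizing $H$. Then $|H|\le|J|\le c$. Let $J'$ be the part of $J$ in triples outside $H$. Since $|J'|\ge|J|-|H|$, the collection $J'$ is a basis of $\operatorname{span}\bigcup_{u\notin H}E_u$.

Let $z$ be zero on $H$, and let $v'$ equal $(z_u,z_u,z_u)$ on each triple $u$. Then $Bv'$ is a sum of columns in $J'$. Flipping the corresponding coordinates of $v'$ gives a vector $v\in\ker B$. At most one coordinate of each triple was flipped, so $\Maj(v)=z$.
\end{proof}

\begin{lemma}[Spreading]\label{lem:spread}
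Let $0<\delta\le1$, and let $g:\{0,1\}^m\to\{0,1\}$ satisfy $g(\mathbf 0)=0$ and $\C_0(g,\mathbf 0)>\delta m$. Let $N\ge6m$, and put
\[
\Lambda=\ln\frac{eN}{6m},\qquad k=\frac{18\Lambda N}{\delta m}.
\]
There is a map $z:\{0,1\}^N\to\{0,1\}^m$, each of whose output bits depends on at most $k$ input bits, such that $f=g\circ z$ satisfies $f(\mathbf 0)=0$ and $\C_0(f,\mathbf 0)>N-6m$.
\end{lemma}

\begin{proof}
Put $\eta=3\Lambda/(\delta m)$, so that $k=6\eta N$. If $\eta>1/2$, then $k>N$ and the locality condition is vacuous. In this case, let $z$ send $\mathbf 0$ to $\mathbf 0$ and every other string to a fixed $1$-input of $g$. Then $f$ is the OR function, and we are done. Assume now that $\eta\le1/2$.

\paragraph{A sparse matrix.}
Choose $A\in\F_2^{3m\times N}$ with independent rows, as follows. Each row is a vector of independent Bernoulli$(\eta)$ bits, conditioned on having weight at most $2\eta N$. The conditioning event has probability at least $1/2$ by Markov's inequality, so it at most doubles the probability of any event about that row.

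Fix $S\subseteq[N]$ with $|S|=6m$, and let $A_S$ be the submatrix with columns in $S$. We use Odlyzko's argument \cite{Odl88}. For any subspace $W\subseteq\F_2^S$, there are $\dim W$ coordinates whose values determine all other coordinates of a member of $W$. A Bernoulli$(\eta)$ bit takes a prescribed value with probability at most $1-\eta$. The rows of $A_S$ span at most $3m$ dimensions. So, conditioned on the earlier rows, a row of $A_S$ lies in their span with probability at most
\[
2(1-\eta)^{3m}\le2e^{-9\Lambda/\delta}<1.
\]
The probability that more than $\delta m$ rows do so is at most
\[
2^{3m}\big(2e^{-9\Lambda/\delta}\big)^{\delta m}\le2^{4m}e^{-9\Lambda m}.
\]
There are at most $e^{6\Lambda m}$ choices of $S$. Since $\Lambda\ge1$, a union bound gives failure probability at most $(16/e^3)^m<1$. Fix $A$ so that every such $A_S$ has rank at least $3m-\delta m$.

\paragraph{The new function.}
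Define $z(x)=\Maj(Ax)$. Each output bit depends on at most $6\eta N=k$ variables, and $f(\mathbf 0)=g(\mathbf 0)=0$.

Let $|S|=6m$. The vectors $Ax$ with $x$ supported on $S$ form a subspace of codimension at most $\delta m$. Let $H$ be the set given by Lemma~\ref{lem:maj} for this subspace. Since $|H|<\C_0(g,\mathbf 0)$, some $1$-input of $g$ is zero on $H$. By the lemma, it equals $z(x)$ for some $x$ supported on $S$.

Thus every set of $6m$ variables supports a $1$-input of $f$. A certificate for $\mathbf 0$ must therefore omit fewer than $6m$ variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Recall that $K=2^{21}$. If $t<24K$, take $f$ to be the OR function. It has $\C_0(f)=N$, and the trivial bounds $\UC_1(f),\QE(f)\le N$ suffice.

Otherwise, let $n\ge2$ be the largest power of two with $6Kn^2\le t$. Let $g$ be the function of Theorem~\ref{thm:base}, which has $m=Kn^2$ variables. Then $t/24<m\le t/6$. Apply Lemma~\ref{lem:spread} with $\delta=1/K$. This gives $f=g\circ z$ with
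\[
\C_0(f)\ge N-t,\qquad k=O\Big(\frac Nt\log\frac Nt\Big).
\]

After substituting $z$, a term of $g$ with $w$ literals becomes a function of at most $kw$ variables. Replace it by the list of its satisfying assignments to those variables. Terms on the same list are incompatible, and terms on different lists are incompatible because the DNF for $g$ is unambiguous. Hence $\UC_1(f)\le k\,\UC_1(g)$.

A quantum query to $z(x)$ is simulated exactly by reading the relevant variables, computing the answer, and erasing the variables again. Hence $\QE(f)\le2k\,\QE(g)$. Both $\UC_1(g)$ and $\QE(g)$ are $O(\sqrt t)$, and the theorem follows.
\end{proof}

\section{Lower Bound on the Width}\label{sec:lower}

\Lower*

For $S\subseteq[N]$, let $f_S$ be the restriction of $f$ obtained by setting all variables outside $S$ to zero. A set is \emph{$p$-random} if it contains each element of $[N]$ independently with probability $p$.

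\begin{lemma}[Shrinkage of Width]\label{lem:shrink}
Let $\UC_1(f)\le w$ and $0<p\le1/8$. For a $p$-random set $S$,
\[
\Pr\big[\UC_1(f_S)\le6pw+2\big]\ge3/4.
\]
\end{lemma}

\begin{proof}
Fix an unambiguous DNF for $f$ of width at most $w$, with no contradictory terms. For a term $T$, let $P_T$ and $Z_T$ be the disjoint sets of variables that it requires to be $1$ and $0$, respectively. The terms describe disjoint events. Evaluating their probabilities on independent Bernoulli$(2p)$ bits gives Tuza's inequality \cite{Tuz87}:
\begin{equation}\label{eq:tuza}
\sum_T(2p)^{|P_T|}(1-2p)^{|Z_T|}\le1.
\end{equation}

A term survives the restriction exactly when $P_T\subseteq S$, and it then has width $|P_T|+|Z_T\cap S|$. The surviving terms form an unambiguous DNF for $f_S$. Let
\[
X=\sum_{T:\,P_T\subseteq S}2^{|P_T|+|Z_T\cap S|}.
\]
By independence, the bound $|Z_T|\le w$, and \eqref{eq:tuza},
\[
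\E[X]=\sum_T(2p)^{|P_T|}(1+p)^{|Z_T|}
\le\Big(\frac{1+p}{1-2p}\Big)^w
\le(1+4p)^w\le2^{6pw}.
\]
If a surviving term has width greater than $6pw+2$, then $X>4\cdot2^{6pw}$. By Markov's inequality, this has probability at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $w=\UC_1(f)$. If $t>N/80$, the quadratic upper bound already gives
\[
w\ge\sqrt{\C_0(f)}\ge\sqrt{N/2}\ge\frac{N}{\sqrt{160\,t}}\ge\frac N{60\sqrt t}.
\]
So assume $t\le N/80$. After negating some variables, we may assume that $f(\mathbf 0)=0$ and $\C_0(f,\mathbf 0)\ge N-t$.

Let $p=10t/N\le1/8$, and let $S$ be $p$-random. The binomial variable $|S|$ has the integer mean $10t$, which is therefore a median. Thus $|S|\ge10t$ with probability at least $1/2$. By Lemma~\ref{lem:shrink}, some $S$ satisfies both
\[
|S|\ge10t\qquad\text{and}\qquad\UC_1(f_S)\le6pw+2.
\]
The variables outside $S$, together with a certificate for $f_S$ at $\mathbf 0$, form a certificate for $f$ at $\mathbf 0$. Applying the quadratic upper bound to $f_S$, we obtain
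\[
N-t\le\C_0(f,\mathbf 0)\le N-|S|+\UC_1(f_S)^2\le N-10t+(6pw+2)^2.
\]
Hence $6pw\ge3\sqrt t-2\ge\sqrt t$. Substituting $p=10t/N$ gives $w\ge N/(60\sqrt t)$.
\end{proof}

\appendix

\section{Proof of Inequality \eqref{eq:upper}}\label{app:upper}

Only the bound $\D(f)\le\C_1(f)\deg(f)$ needs an argument. Suppose $f$ is not constant, and take a $1$-certificate of size at most $\C_1(f)$. It meets every monomial of maximum degree in the multilinear polynomial of $f$. Otherwise, that monomial would keep its coefficient when the certificate is fixed, although the restricted function is constant.

Querying the variables of the certificate therefore lowers the degree, whatever the answers are. Restrictions do not increase $\C_1$. So at most $\deg(f)$ such steps, each with at most $\C_1(f)$ queries, make the function constant. Since $\C_1(f)$ and $\deg(f)$ are at most $\UC_1(f)$, this also proves the bound $\C_0(f)\le\UC_1(f)^2$ used in Section~\ref{sec:lower}.

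\section{Proof of Corollary \ref{cor:cc}}\label{app:cc}

\Comm*

\begin{proof}
We use the lifting theorem of G\"o\"os, Lovett, Meka, Watson and Zuckerman \cite{GLMWZ16}, in the form given in \cite{Goo15}. For all large $N$, there is a gadget $\gamma:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with $b=\Theta(\log N)$ such that, for every $f:\{0,1\}^N\to\{0,1\}$, the function
\[
h(x,y)=f\big(\gamma(x_1,y_1),\dots,\gamma(x_N,y_N)\big)
\]
satisfies $\log\Cov_0(h)=\Omega(b\,\C_0(f))$.

Apply this to the function of Theorem~\ref{thm:base}, which has $\C_0(f)=\Omega(N)$ and $\QE(f)=O(\sqrt N)$. Each party holds $L=Nb$ bits, and $\log\Cov_0(h)=\Omega(L)$.

For the upper bound, Alice runs the exact query algorithm and simulates its queries as in \cite{BCW98}. For a query to index $u$, she coherently writes $x_u$ into a fresh register and sends it to Bob with the index and answer registers. Bob adds $\gamma(x_u,y_u)$ to the answer register and returns all three. Alice then erases $x_u$. The simulation is exact and uses $O(b+\log N)$ qubits per query. The total cost is $O(\sqrt N\log N)=O(\sqrt{L\log L})$.
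\end{proof}

\end{document}
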